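# Consistent Classification in Cognitive Diagnosis Without a Q-Matrix: How Many Subjects Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed sample of subjects can be classified consistently, up to the order of the attributes, with no Q-matrix, no calibration, and no model beyond local independence and monotonicity. Suppose that the sample includes the null and single-attribute profiles, and that each profile present is held by at least $m$ subjects. Suppose also that whenever one subject has an attribute that another lacks, a fraction $\rho$ of the items favors the first by at least $\delta$. For a fixed number $K\ge3$ of attributes, the smallest $m$ that guarantees consistency as the test grows is asymptotic to $\log(1/\rho)/(2\sqrt\delta)$ as $\delta,\rho\to0$. When $\delta=0.5$ and $\rho=0.1$, three subjects per profile suffice. For small $\delta$ and $\rho$, and for $m$ from just above the threshold upward, we determine the logarithm of the required test length up to constant factors and a term doubly logarithmic in the sample size. For reduced models with single-attribute items, the sample need not depend on $\delta$ or $\rho$. Ten subjects per profile suffice for any unknown mixture of six common models, given positive guessing and a downward closed set of profiles. Under the DINA model, a suitably balanced sample of $O(\log K)$ subjects in total suffices.

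*Key words:* cognitive diagnosis, nonparametric classification, unknown Q-matrix, small samples, minimax theory.

## 1. Introduction

Diagnosis is often wanted in a single classroom, where items cannot be calibrated. Wang and Douglas (2015) proved that the nearest ideal response pattern classifies any fixed number of subjects consistently as the test grows. They identified two critical assumptions, a conjunctive response process and a known Q-matrix, and they speculated that some errors in the Q-matrix could be tolerated. A small sample is a poor basis for checking either assumption.

This paper asks what happens when both assumptions are dropped and the sample stays fixed. Each item is then answered a bounded number of times, so neither its parameters nor its row of the Q-matrix can be estimated consistently. The subjects can nevertheless be classified if the test separates their profiles and enough of them share each profile. We find how many are enough, with an asymptotically exact constant.

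### 1.1. Monotone Cognitive Diagnostic Models

There are $N$ subjects, $J$ items and $K$ attributes. Subject $i$ has profile $\boldsymbol\alpha_i\in\{0,1\}^K$, and these profiles are the rows of the matrix $A$. The binary response $Y_{ij}$ has success probability $\theta_j(\boldsymbol\alpha_i)$. Write $\boldsymbol\alpha\preceq\boldsymbol\beta$ if $\alpha_k\le\beta_k$ for all $k$, and let $\mathbf e_k$ be the profile with attribute $k$ only. Item $j$ is *monotone* if $\boldsymbol\alpha\preceq\boldsymbol\beta$ implies $\theta_j(\boldsymbol\alpha)\le\theta_j(\boldsymbol\beta)$.

Arbitrary monotone items make up the saturated monotone G-DINA model (de la Torre, 2011) with an arbitrary Q-matrix. The common reduced models have one of four forms:

1. $\theta_j$ takes at most two values (DINA and DINO).
2. $\theta_j$ is a sum of functions of single attributes (the additive model).
3. $\theta_j$ is a product of such functions (NIDA and the reduced RUM).
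4. $\operatorname{logit}\theta_j$ is a sum of such functions (the linear logistic model).

In the DINA model, $\theta_j(\boldsymbol\alpha)=g_j+\Delta_j\eta(\boldsymbol\alpha,\mathbf q_j)$, where $\Delta_j\ge0$, $\mathbf q_j$ is row $j$ of the Q-matrix, and $\eta(\boldsymbol\alpha,\mathbf q)=1\{\mathbf q\preceq\boldsymbol\alpha\}$. In any model, a *single-attribute item* has $\theta_j(\boldsymbol\alpha)=g_j+\Delta_j\alpha_k$ for some $k$.

Responses alone cannot name the attributes. We therefore count an estimate as correct, and write $\hat A\cong A$, when it equals $A$ after its columns are reordered. This includes finding $K$.

### 1.2. Nonparametric Classification Without a Q-Matrix

Chiu, Sun, and Bian (2018) extended the classifier of Chiu and Douglas (2013) to general models with a known Q-matrix. Consistency results for that extension assume a consistent initial classification or calibration sample (Chiu & Köhn, 2019; Ma, de la Torre, & Xu, 2023), or let $N$ grow faster than $\sqrt J$ (Cui, Liu, & Xu, 2025). The theory of estimating the Q-matrix also rests on large samples (Liu, Xu, & Ying, 2013; Gu & Xu, 2021). The result closest to ours is that of Gu and Xu (2023), who estimate $A$ and the Q-matrix together. They too let $N$ grow faster than $\sqrt J$, and for general models their theorem uses the true number of attributes of each item.

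Cluster analysis can recover which subjects share a profile (Chiu, Douglas, & Li, 2009; Lyu & Gu, 2025). The difficulty here is to decide which profile each cluster has. Ma, Ouyang, and Xu (2023) read the attributes from a partial order on the latent classes, obtained from estimated item parameters. We use this idea, but find the order without estimating any item.

Our main tools are known. That $m$ binary trials reveal $m$ moments of a distribution of success probabilities is classical (Lord, 1965; see also Tian, Kong, & Valiant, 2017). Chebyshev statistics are paired with moment-matching lower bounds by Wu and Yang (2019) and by Carpentier, Delattre, Roquain, and Verzelen (2021). The latter paper contains a Gaussian counterpart of the exponent in our Theorem 2. Aiyer and Shao (2026) use moment matching to study repeated comparisons in ranking.

Let $T_n$ be the Chebyshev polynomial of degree $n$, and put

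$$h_n(x)=\frac{1+T_n(1+2x)}{2}=\sum_{s=0}^n c_sx^s .$$

Then

$$0\le h_n(x)\le1\quad(-1\le x\le0),\qquad h_n(x)=\cosh^2\!\big(n\operatorname{arsinh}\sqrt x\big)\quad(x\ge0).\tag{1}$$

The estimator uses a tolerance $\tau>0$ and integers $1\le n\le m$.

**Step 1 (grouping).** Put subjects $i$ and $i'$ in the same group if
$$\frac1J\sum_{j=1}^J(Y_{ij}-Y_{i'j})(Y_{aj}-Y_{bj})\le\tau$$
for all $a,b$ such that $i,i',a,b$ are distinct.

**Step 2 (ordering).** For distinct groups $U$ and $V$, pair the first $m$ members of $U$ with the first $m$ members of $V$. Let $X_{1j},\dots,X_{mj}$ be the differences, $U$ minus $V$, of their responses to item $j$. With $\sigma_s$ denoting the elementary symmetric polynomial of degree $s$, set

$$F_j=\sum_{s=0}^n c_s\binom ms^{-1}\sigma_s(X_{1j},\dots,X_{mj}).\tag{2}$$

Declare $U$ to be below $V$ if $J^{-1}\sum_jF_j\le1+\tau$.

**Step 3 (labeling).** Create one attribute for each group that has exactly one other group below it. Assign that attribute to the group and to all groups above it.

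If a step cannot be carried out, the output is arbitrary.

## 2. Classification Theory for a Fixed Sample

### 2.1. Assumptions and Conditions

Profiles and item response functions are fixed unknown parameters. Two assumptions are in force throughout.

**Assumption 1.** The $NJ$ responses are independent.

**Assumption 2.** Every item is monotone.

For an integer $m\ge2$ and numbers $\delta,\rho\in(0,1)$, consider the following conditions.

**Condition (a).** The profiles $\mathbf 0,\mathbf e_1,\dots,\mathbf e_K$ occur in the sample, and each profile that occurs is held by at least $m$ subjects.

**Condition (b).** Whenever $\boldsymbol\alpha_i\not\preceq\boldsymbol\alpha_{i'}$, at least $\rho J$ items satisfy $\theta_j(\boldsymbol\alpha_i)-\theta_j(\boldsymbol\alpha_{i'})\ge\delta$.

**Condition (b′).** Each attribute has at least $\rho J$ single-attribute items with $\Delta_j\ge\delta$.

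Under Condition (a), the profiles $\mathbf e_k$ are exactly those with one other profile of the sample below them. Step 3 therefore returns $\hat A\cong A$ whenever the first two steps are correct. Condition (b) plays the role of the separation condition of Wang and Douglas (2015), and it is implied by Condition (b′). We are not told which items satisfy either inequality, and the remaining items are arbitrary monotone functions.

For given $N,K,m,\delta,\rho$, define the minimax error

$$R_J=\inf_{\hat A}\ \sup\ P(\hat A\not\cong A).$$

The supremum is over samples and tests of length $J$ satisfying Conditions (a) and (b), and is zero if there are none. The infimum includes estimators that know $K,m,\delta,\rho$.

### 2.2. Asymptotic Results for General Models

Four propositions precede the theorems. The first two concern the estimator, and the other two supply lower bounds. We repeatedly use the inequality of Hoeffding (1963): an average of $J$ independent variables, each confined to an interval of length $d$, exceeds its mean by $x$ or more with probability at most $\exp(-2Jx^2/d^2)$, and likewise for the lower tail.

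**Proposition 1.** *Under Conditions (a) and (b), if $\tau\le\rho\delta^2/2$, then Step 1 groups the subjects by their true profiles with probability at least $1-N^4e^{-J\tau^2/2}$.*

*Proof.* The $j$th summand lies in $[-1,1]$ and has mean
$$\{\theta_j(\boldsymbol\alpha_i)-\theta_j(\boldsymbol\alpha_{i'})\}\{\theta_j(\boldsymbol\alpha_a)-\theta_j(\boldsymbol\alpha_b)\}.$$
This is zero if $\boldsymbol\alpha_i=\boldsymbol\alpha_{i'}$. Otherwise choose $a\ne i$ with the profile of $i$, and $b\ne i'$ with the profile of $i'$. Every mean is then a square, and their average is at least $\rho\delta^2\ge2\tau$. Apply Hoeffding's inequality to the at most $N^4$ averages. □

**Proposition 2.** *Let $X_1,\dots,X_m$ be independent variables in $[-1,1]$ with common mean $D$, and form $F$ as in (2). Then $EF=h_n(D)$, $|F|\le6^n$, and*
$$EF^2\le W\max\{1,h_n(D)\}^2,\qquad W=\exp\{12(n^4/m)^{1/3}\}.$$

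*Proof.* We use the classical bound (Rivlin, 1990)
$$|T_n^{(s)}(z)|\le T_n^{(s)}(1)=\prod_{i=0}^{s-1}\frac{n^2-i^2}{2i+1},\qquad |z|\le1,\quad 1\le s\le n.$$
Independence gives $EF=h_n(D)$. The coefficients $c_s$ are nonnegative, so $|F|\le h_n(1)\le6^n$.

The zeros $z_1,\dots,z_n$ of $T_n$ lie in $(-1,1)$. For $z\ge1$, the ratio
$$T_n^{(s)}(z)/T_n(z)=s!\,\sigma_s\big((z-z_1)^{-1},\dots,(z-z_n)^{-1}\big)$$
is therefore positive and decreasing, whence $T_n^{(s)}(z)\le T_n^{(s)}(1)T_n(z)$. Since $T_n^{(s)}(1)\le n^{2s}2^ss!/(2s)!$, we obtain

$$\frac{|h_n^{(s)}(D)|}{s!}\le\frac{(2n)^{2s}}{(2s)!}\max\{1,h_n(D)\},\qquad 0\le s\le n.\tag{3}$$

Next we have the Hoeffding decomposition
$$F=\sum_{s=0}^n\frac{h_n^{(s)}(D)}{s!}\binom ms^{-1}\sigma_s(X_1-D,\dots,X_m-D).$$
Indeed, both sides are linear combinations of $\sigma_0,\dots,\sigma_n$ in the $X_i$, and both equal $h_n(x)$ at $(x,\dots,x)$. Distinct products of the centered variables are orthogonal, so $E\,\sigma_s(X_1-D,\dots,X_m-D)^2\le\binom ms$.

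Put $y=(n^4/m)^{1/3}$. For $s\ge1$, the bounds $\binom ms\ge(m/s)^s$ and $(2s)!\ge(2s/e)^{2s}$ give
$$\frac{(2n)^{2s}}{(2s)!}\binom ms^{-1/2}\le\Big(\frac{e^{4/3}y}{s}\Big)^{3s/2}\le\Big(\frac{(4y)^s}{s!}\Big)^{3/2}.$$
The sum of the last expression over $s\ge0$ is at most $(e^{4y})^{3/2}=\sqrt W$. Together with (3), the triangle inequality in $L^2$ completes the proof. □

**Proposition 3.** *Let $v-u>\delta$ and $n\ge1$. There are probability measures $\mu_0$ on $[u,v]$ and $\mu_1$ on $[u,v-\delta]$ with the same first $n$ moments, such that*
$$\mu_0(\{v\})=p:=\cosh^{-2}\Big(n\operatorname{artanh}\sqrt{\delta/(v-u)}\Big).$$

*Proof.* Map $[u,v-\delta]$ onto $[-1,1]$ by an increasing affine function. It sends $v$ to
$$z=\frac{v-u+\delta}{v-u-\delta}=\cosh\Big(2\operatorname{artanh}\sqrt{\delta/(v-u)}\Big).$$
Let $x_s$ be the preimage of $\cos(s\pi/n)$, for $s=0,\dots,n$. Lagrange interpolation gives weights $w_s$, of sign $(-1)^s$, with $f(v)=\sum_sw_sf(x_s)$ for every polynomial $f$ of degree at most $n$.

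Applying this to $1$ and to the rescaled $T_n$ shows that $\sum w_s=1$ and $\sum|w_s|=T_n(z)$. The positive weights thus sum to $\{1+T_n(z)\}/2=1/p$. Let $\mu_1$ put mass $pw_s$ at $x_s$ for even $s$. Let $\mu_0$ put mass $p|w_s|$ at $x_s$ for odd $s$, and mass $p$ at $v$. □

For $[u,v]\subseteq[0,1]$, let $P_0$ be the law of $m$ Bernoulli trials whose common success probability is drawn from $\mu_0$. Define $P_1$ from $\mu_1$ in the same way, and write TV for total variation distance.

**Proposition 4.** *If $K\ge3$ and $N\ge2^Km$, then*
$$R_J\ge\tfrac12-J\,\mathrm{TV}(P_0,P_1)-K\,P\{\mathrm{Bin}(\lfloor J/K\rfloor,p)<\rho J\}.$$

*Proof.* Let $A$ contain every profile at least $m$ times, with $\mathbf e_1$ and $\mathbf e_2$ exactly $m$ times each. Obtain $A'$ by interchanging the profiles of these two groups and changing nothing else. No permutation of attributes sends $\mathbf e_1$ to $\mathbf e_2$ while fixing $\mathbf e_1+\mathbf e_3$, so $A\not\cong A'$.

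Assign types $1,\dots,K$ to the items in rotation. For an item of type $k$, set $\theta_j(\mathbf0)=u$, and set $\theta_j(\boldsymbol\beta)=v-\delta+\delta\beta_k$ whenever $\boldsymbol\beta$ has at least two attributes. Draw
$$\theta_j(\mathbf e_k)\sim\mu_0,\qquad\theta_j(\mathbf e_l)\sim\mu_1\quad(l\ne k),$$
with all draws independent. Every resulting item is monotone.

Call an item of type $k$ good if $\theta_j(\mathbf e_k)=v$, which has probability $p$. On a good item, subjects with attribute $k$ have success probability $v$, and all others have at most $v-\delta$. Condition (b) thus holds for both samples if each type has at least $\rho J$ good items. This fails with probability at most
$$\xi=K\,P\{\mathrm{Bin}(\lfloor J/K\rfloor,p)<\rho J\}.$$

Average over the draws. The responses of one group to one item form a block, and the blocks are independent. Passing from $A$ to $A'$ changes the laws of at most two blocks per item, each from $P_0$ to $P_1$ or the reverse. The two laws of the data are therefore within $2J\,\mathrm{TV}(P_0,P_1)$ of each other.

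It follows that the two averaged error probabilities of any estimator sum to at least $1-2J\,\mathrm{TV}(P_0,P_1)$. Each is at most the estimator's worst-case error plus $\xi$. □

We can now locate the number of subjects at which classification becomes possible.

**Theorem 1.** *Fix $N,K,m,\delta,\rho$.*

*(i) Suppose that*
$$\rho\cosh^2\!\big(m\operatorname{arsinh}\sqrt\delta\big)>1.$$
*Run Steps 1–3 with $\tau=J^{-1/3}$, taking both integers in Step 2 to be the smallest group size found in Step 1. Then $P(\hat A\cong A)\to1$ as $J\to\infty$, uniformly under Conditions (a) and (b). This estimator uses none of $K,m,\delta,\rho$.*

*(ii) Suppose that $K\ge3$, $N\ge2^Km$, and*
$$K\rho\cosh^2\!\big(m\operatorname{artanh}\sqrt\delta\big)<1.$$
*Then $\liminf_{J\to\infty}R_J\ge1/2$.*

*Proof.* (i) The hypothesis says that $\rho h_m(\delta)>1$. It persists when $m$ increases, so we may take $m$ to be the true smallest group size.

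Consider the statistics of Step 2 computed from the true groups. For groups with profiles $\boldsymbol\alpha$ and $\boldsymbol\beta$, put $D_j=\theta_j(\boldsymbol\alpha)-\theta_j(\boldsymbol\beta)$, so that $EF_j=h_m(D_j)$. If $\boldsymbol\alpha\preceq\boldsymbol\beta$, every $D_j$ is nonpositive, and (1) gives $J^{-1}\sum_jEF_j\le1$. Otherwise (1) and Condition (b) give $J^{-1}\sum_jEF_j\ge\rho h_m(\delta)$.

For large $J$ we have $2\tau\le\min\{\rho\delta^2,\rho h_m(\delta)-1\}$. Propositions 1 and 2 and Hoeffding's inequality then yield
$$P(\hat A\not\cong A)\le N^4\exp(-J^{1/3}/2)+N^2\exp\{-J^{1/3}/(2\cdot36^N)\}\to0.$$

(ii) Use Proposition 3 with $[u,v]=[0,1]$ and $n=m$. The probability of any outcome of $m$ trials is a polynomial of degree $m$ in the success probability, so $P_0=P_1$. The hypothesis says that $p>K\rho$. By the law of large numbers, the last term in Proposition 4 tends to zero. □

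**Corollary 1.** *Fix $K\ge3$, and let $m^*$ be the least $m\ge2$ for which $R_J\to0$ for every $N$. As $\delta\to0$ and $\rho\to0$,*
$$m^*=(1+o(1))\,\frac{\log(1/\rho)}{2\sqrt\delta}.$$

*Proof.* For small $\delta$ and $\rho$, Theorem 1 gives
$$\frac{\operatorname{arcosh}\{(K\rho)^{-1/2}\}}{\operatorname{artanh}\sqrt\delta}\le m^*\le\frac{\operatorname{arcosh}(\rho^{-1/2})}{\operatorname{arsinh}\sqrt\delta}+1.$$
Both sides have the stated asymptotic form. □

For comparison, detecting a difference $\delta$ on a single item of moderate difficulty takes on the order of $\delta^{-2}$ subjects per group. Classification requires only the fourth root of that order.

*Remark.* The barrier remains under Condition (b′). Take $K=3$, $\delta<1/2$, and $A,A'$ as in Proposition 4 with all groups of size $m$. Write $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ for a subject's profiles in the two samples. Rotate through five item types, with success probabilities
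$$\delta\alpha_1+x\alpha_2\alpha_3,\quad \delta\alpha_2+x\alpha_1\alpha_3,\quad \delta\alpha'_1+x\alpha'_2\alpha'_3,\quad \delta\alpha'_2+x\alpha'_1\alpha'_3,\quad \delta\alpha_3,$$
where $0\le x\le1-\delta$. Each of the first four is monotone under its own labeling, and is a single-attribute item there when $x=0$. It is monotone under both labelings when $x\ge\delta$. Only $2m$ subjects are affected by $x$.

Reflecting Proposition 3 gives two laws for $x$ with $2m$ equal moments, one with an atom at $0$ and one supported on $[\delta,1-\delta]$. Use the first when the item's own labeling is the true one, and the second otherwise. The data then have the same law under $A$ and $A'$. As in Proposition 4, uniform consistency fails if
$$5\rho\cosh^2\Big(2m\operatorname{artanh}\sqrt{\delta/(1-\delta)}\Big)<1.$$
For $K=3$, therefore, Condition (b′) lowers the asymptotic threshold by at most a factor of two.

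The next theorem shows how subjects can be exchanged for items. Let $J^*$ be the least integer such that $R_J\le1/4$ for all $J\ge J^*$, and put
$$L=\log\frac1\rho,\qquad\Gamma=\Big(\frac{L^4}{m\delta^2}\Big)^{1/3},\qquad\Lambda=\log\frac1{\rho\delta}+\Gamma,\qquad n_0=\Big\lceil\frac{\log(36/\rho)}{2\operatorname{arsinh}\sqrt\delta}\Big\rceil.$$
Note that $n_0/m^*\to1$ in the limit of Corollary 1.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $K\ge3$, $\delta\le1/10$, $\rho\le1/(16K^2)$, $m\ge n_0$ and $N\ge2^Km$,*
$$e^{c\Lambda}\le J^*\le e^{C\Lambda}\log N.$$

*Proof.* The restrictions imply $L\ge\log144$ and $L/(2\sqrt\delta)\le n_0\le L/\sqrt\delta$.

*Upper bound.* Take $\tau=\rho\delta^2/2$ in Step 1 and $n=n_0$ in Step 2. Then $h_n(\delta)\ge9/\rho$ by (1), and $W\le e^{12\Gamma}$ in Proposition 2. Put $\kappa=9W^2/\rho$ and
$$\tilde F_j=\begin{cases}F_j,&|F_j|\le\kappa,\\ 8W\kappa,&|F_j|>\kappa.\end{cases}$$
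Modify Step 2 to declare $U$ below $V$ if $J^{-1}\sum_j\tilde F_j\le3$.

Write $H=h_n(D_j)\ge0$ and $\pi=P(|F_j|>\kappa)$. If $D_j\le0$, then $H\le1$ and $EF_j^2\le W$. Hence
$$E\tilde F_j\le1+W/\kappa+8W\kappa\cdot W/\kappa^2\le2.$$
For arbitrary $D_j$ there are two cases. If $\pi\le1/(4W)$, the Cauchy–Schwarz inequality gives
$$E\tilde F_j\ge H-\sqrt{\pi EF_j^2}\ge H-\tfrac12\max(1,H)\ge\tfrac12(H-1).$$
If $\pi>1/(4W)$, then $E\tilde F_j\ge-\kappa+8W\kappa\pi\ge\kappa$.

Thus $E\tilde F_j\ge-1/2$ always, and $E\tilde F_j\ge9/(2\rho)-1/2$ when $D_j\ge\delta$. The expected average is at most 2 when $U$ is truly below $V$, and at least 4 otherwise. Each $\tilde F_j$ lies in an interval of length $9W\kappa=81W^3/\rho$. Consequently
$$R_J\le N^4\exp(-J\rho^2\delta^4/8)+N^2\exp\{-2J\rho^2/(81W^3)^2\}.$$
This is at most $1/4$ for all $J\ge e^{C\Lambda}\log N$ if $C$ is large enough.

*First lower bound.* Let $J=\lfloor1/(50\rho\delta^2)\rfloor\ge1/\rho$. Use items $\theta_j(\boldsymbol\alpha)=1/2+\delta\alpha_k$, with exactly $\lceil\rho J\rceil$ for $k=1$ and at least as many for every other $k$. This is possible because $K\lceil\rho J\rceil\le2K\rho J\le J$.

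In a sample satisfying Condition (a), interchange the profiles of one subject with $\mathbf0$ and one with $\mathbf e_1$. The two samples are inequivalent because their row sums differ. The change affects $2\lceil\rho J\rceil$ responses, each contributing Kullback–Leibler divergence at most $5\delta^2$. The total is at most $0.3$, so Pinsker's inequality gives total variation below $1/2$. Hence $R_J>1/4$, and

$$J^*\ge1/(50\rho\delta^2)\ge(\rho\delta)^{-1/4}.\tag{4}$$

*Second lower bound.* Now put $n=\lfloor\Gamma/40\rfloor$. If $n<4L$, then $\Gamma\le200L$ and (4) suffices. Suppose $n\ge4L$, and set $\lambda=36\delta n^2/L^2$. Since $m\ge L/(2\sqrt\delta)$, we have $\Gamma^3\le16m^3$ and so $n\le m$. Moreover,

$$16em\lambda^2=20736\,e\,n^4/\Gamma^3\le n,\tag{5}$$

which also shows that $\lambda<1/2$. Apply Proposition 3 on $[1/2,1/2+\lambda]$. Because $2\operatorname{artanh}x\le3x$ on $[0,1/2]$,
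$$p\ge\exp\{-2n\operatorname{artanh}(L/(6n))\}\ge\sqrt\rho\ge4K\rho.$$

Code the $m$ trials as $\varepsilon_i=\pm1$. Relative to the uniform law, trials with success probability $x$ have density $\prod_i\{1+(2x-1)\varepsilon_i\}$. Expand this product and integrate against $\mu_0-\mu_1$. Terms of degree at most $n$ cancel. The Cauchy–Schwarz inequality, orthogonality and (5) give
$$4\,\mathrm{TV}(P_0,P_1)^2\le\sum_{s>n}\binom ms(2\lambda)^{2s}\le\sum_{s>n}\Big(\frac{4em\lambda^2}{s}\Big)^s\le4^{-n}.$$

Take $J=2^{n-2}$. Then $J\,\mathrm{TV}(P_0,P_1)\le1/8$, and $n\ge4L$ gives $J\ge8\rho^{-2}$. The binomial variable in Proposition 4 has mean at least $Jp/(2K)\ge2\rho J$. By Chebyshev's inequality it falls below $\rho J$ with probability at most $2/(\rho J)\le\rho/4$. Therefore
$$R_J\ge\tfrac38-K\rho/4>\tfrac14,$$
and $J^*>2^{n-2}$. Since $n\ge19$, $\log J^*$ is at least an absolute constant times $\Gamma$. Combining this with (4) proves the theorem. □

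Near the threshold, $\Gamma$ has order $L/\sqrt\delta$, so the test must be exponentially long in $\delta^{-1/2}$. Once $m$ reaches order $L/\delta^2$, a length polynomial in $1/(\rho\delta)$, times $\log N$, suffices.

The form of $\Gamma$ has a Gaussian precedent. Carpentier et al. (2021) estimate the smallest of $J$ normal means, when a small fraction $\rho$ attains it, at the minimax rate $L^2/(\log J)^{3/2}$. Equating that rate to $\delta\sqrt m$ gives $\log J=\Gamma$. The threshold of Theorem 1 has no counterpart there, because their rate tends to zero for every fixed $\rho$.

### 2.3. Asymptotic Results for Reduced Models

A general monotone model constrains items only by inequalities, and Proposition 4 shows that rare violations of an inequality can be hidden. Reduced models impose equations, whose violations can be detected by squaring. The required sample then no longer depends on the quality of the test.

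**Theorem 3.** *Suppose that each item has one of the four forms in Section 1.1, which may differ between items. Assume Condition (a) with $m=10$, and that every profile below one in the sample also occurs in the sample. Assume Condition (b′), with $g_j\ge\delta$ for the items counted there. Then for fixed $N$ and any $\delta,\rho\in(0,1)$, there is an estimator with $P(\hat A\cong A)\to1$ as $J\to\infty$. It uses neither $K,\delta,\rho$ nor the forms of the items.*

*Proof.* Keep Steps 1 and 3, with $\tau=J^{-1/3}$. Let $O$ be the group with the lowest mean score, and declare it below all others. The expected proportion correct for profile $\mathbf0$ is at least $\rho\delta$ below that of every other profile. So $O$ is the group with profile $\mathbf0$ with probability tending to one.

Define the polynomial
$$\begin{aligned}\Phi(o,x,y,z)={}&(x-o)(x-z)\cdot(x+y-o-z)\cdot(xy-oz)\\&\cdot\{xy(1-o)(1-z)-oz(1-x)(1-y)\}.\end{aligned}$$
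For distinct groups $O,U,G,V$, let $\Phi_j$ be its value at their success probabilities on item $j$. The degree of $\Phi^2$ in each variable is at most 10. Replace each $s$th power by the product of the responses of $s$ distinct members of the corresponding group. This gives an unbiased estimator of $\Phi_j^2$ that is bounded by an absolute constant. Declare $U$ below $V$ if the average of these estimators is at most $\tau$ for some $G$.

Suppose that $U$ and $V$ have distinct nonzero profiles $\boldsymbol\alpha\preceq\boldsymbol\beta$. A fourth group $G$ has profile $\boldsymbol\beta-\boldsymbol\alpha$. With this choice, the four factors separated by dots vanish on items of forms 1, 2, 3 and 4, respectively. Hence every $\Phi_j$ is zero.

If instead $\boldsymbol\alpha\not\preceq\boldsymbol\beta$, choose $k$ with $\alpha_k=1$ and $\beta_k=0$. For any $G$, the single-attribute items counted for $k$ have $o=z=g_j$, $x=g_j+\Delta_j$ and $y\ge g_j$. The four factors are then at least $\Delta_j^2$, $\Delta_j$, $g_j\Delta_j$ and $g_j(1-g_j)\Delta_j$. Since $1-g_j\ge\Delta_j$, we get $\Phi_j\ge\delta^8$ on these items, and $J^{-1}\sum_j\Phi_j^2\ge\rho\delta^{16}$.

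Hoeffding's inequality and Proposition 1 complete the proof. □

Under the DINA model, no profile needs to be repeated and no particular profile needs to occur. Fix $\gamma\in(0,1)$ and integers $t\ge1$ and $\bar K\ge2$.

**Condition (c).** The number of attributes satisfies $2\le K\le\bar K$. For all $k\ne l$, at least $\gamma N$ subjects have $k$ but lack $l$, and at least $\gamma N$ lack both. Any $t$ distinct attributes are held together by fewer than $\gamma N$ subjects.

The last requirement is void if $t>K$. Let $r$ be the smallest odd integer with $r\ge1+4t\gamma^{-2}\log(2\bar K)$. A *matching* $M$ is a set of $r$ disjoint ordered pairs of subjects. Put
$$\chi_A(M,\mathbf q)=\prod_{(a,b)\in M}\{\eta(\boldsymbol\alpha_a,\mathbf q)-\eta(\boldsymbol\alpha_b,\mathbf q)\}.$$
Call $M$ *isolating* for $A$ if $\chi_A(M,\mathbf q)$ equals 1 at some $\mathbf q=\mathbf e_k$ and 0 at every other $\mathbf q$. Call it *nonpositive* for $A$ if $\chi_A(M,\mathbf q)\le0$ for all $\mathbf q$.

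**Proposition 5.** *Let $N\ge4tr/\gamma$, and let $A\not\cong A'$ both satisfy Condition (c), possibly with different numbers of columns. Then some matching is isolating for one of them and nonpositive for the other.*

*Proof.* Let $Z_k$ and $Z'_l$ be the sets of subjects lacking attribute $k$ of $A$ and attribute $l$ of $A'$. Within each family the sets are distinct, so the two families differ. Choose a smallest set $Z$ that belongs to only one family. By symmetry suppose $Z=Z_k$, and let $S$ be its complement. Condition (c) gives $|Z|\ge2\gamma N$ and $|S|\ge\gamma N$.

Put $\varepsilon=\gamma/(2t)$ and start with $B=Z$. While some $l$ has $0<|Z'_l\cap B|\le\varepsilon N$, delete the members of $Z'_l$ from $B$. After $t$ deletions, at least $3\gamma N/2$ subjects would remain, all holding $t$ distinct attributes of $A'$. This is excluded, so the process stops sooner, and $|Z\setminus B|\le\gamma N/2$.

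Let $\mathcal E$ consist of the sets $Z_l$ with $l\ne k$ and those sets $Z'_l$ that meet $B$. Then $|\mathcal E|<2\bar K$, and every $E\in\mathcal E$ has $|E\cap B|\ge\varepsilon N$.

We claim that every $E\in\mathcal E$ meets $S$, and that $|E\cap S|\ge\gamma N/2$ with at most one exception. For the sets $Z_l$, Condition (c) gives $|Z_l\cap S|\ge\gamma N$. Any other $E$ belongs only to the family of $A'$, so $|E|\ge|Z|$ and $E\ne Z$. Hence $E\cap S\ne\emptyset$ and $|Z\setminus E|\le|E\cap S|$. Two exceptions $E,E'$ would satisfy
$$|E\setminus E'|\le|E\cap S|+|Z\setminus E'|<\gamma N,$$
contradicting Condition (c) for $A'$.

We now choose $r$ disjoint pairs from $S\times B$ by the usual greedy covering argument. A pair *covers* $E$ if both its members lie in $E$. Let the first pair cover the exceptional set, if there is one.

Since $r\le\varepsilon N/2$, at each later stage every uncovered set contains at least $(\gamma N/4)(\varepsilon N/2)$ available pairs. There are at most $N^2/4$ pairs in all. Some available pair therefore covers a fraction at least $\gamma^2/(4t)$ of the uncovered sets, and we choose it. At the end, fewer than $2\bar K\exp\{-(r-1)\gamma^2/(4t)\}\le1$ sets are uncovered. So the resulting matching $M$ covers all of $\mathcal E$.

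We have $\chi_A(M,\mathbf e_k)=1$ and $\chi_A(M,\mathbf0)=0$. If $\mathbf q$ requires some $l\ne k$, the pair covering $Z_l$ contributes a zero factor. Thus $M$ is isolating for $A$.

Under $A'$, a zero factor likewise occurs if $\mathbf q$ requires an attribute $l$ for which $Z'_l$ meets $B$. Otherwise every member of $B$ has ideal response 1, so all $r$ factors are nonpositive. As $r$ is odd, $M$ is nonpositive for $A'$. □

**Theorem 4.** *Assume the DINA model with an unknown Q-matrix and Conditions (b′) and (c), and fix $N\ge4tr/\gamma$. For any $\delta,\rho\in(0,1)$, an estimator using only $\gamma,t,\bar K$ satisfies $P(\hat A\cong A)\to1$ as $J\to\infty$.*

*Proof.* For each matching define
$$\Psi(M)=\frac1J\sum_{j=1}^J\prod_{(a,b)\in M}(Y_{aj}-Y_{bj}).$$
The guessing probabilities cancel within each pair, so $E\Psi(M)=J^{-1}\sum_j\Delta_j^r\chi_A(M,\mathbf q_j)$. This is at least $\rho\delta^r$ if $M$ is isolating for $A$, and at most zero if $M$ is nonpositive for $A$.

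Let $\tau=J^{-1/3}$. Accept a matrix satisfying Condition (c) if $\Psi>\tau$ on all its isolating matchings and $\Psi\le\tau$ on all its nonpositive matchings. Return any accepted matrix. Once $2\tau\le\rho\delta^r$, the true matrix is accepted with probability at least $1-N^{2r}e^{-J\tau^2/2}$. By Proposition 5, two inequivalent matrices cannot both be accepted. □

**Corollary 2.** *There is an absolute constant $C$ with the following property. If $K\ge2$ and $N\ge C\log K$ profiles are drawn independently and uniformly, then with probability at least $1-1/K$ the sample is classified consistently, without a Q-matrix, under every DINA model satisfying Condition (b′).*

*Proof.* Take $\gamma=1/5$, $t=3$ and $\bar K=K$, so that $4tr/\gamma=O(\log K)$. A pattern on two attributes has probability $1/4$, and mastery of three has probability $1/8$. By Hoeffding's inequality, Condition (c) fails with probability at most $2K^3e^{-N/200}$. Apply Theorem 4. □

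The order $\log K$ cannot be reduced, since a matrix with fewer than $\log_2K$ rows cannot have $K$ distinct binary columns.

## 3. Numerical Illustration

Theorem 1 gives usable bounds away from the limit in Corollary 1. Table 1 evaluates its two inequalities for $K=3$. The entries are calculated directly, without simulation.

**Table 1.** Lower and upper bounds on $m^*$, the required number of subjects per profile.

| $\delta$ | $\rho=0.1$ | $\rho=0.01$ | $\rho=0.001$ |
|---|---|---|---|
| 0.50 | 2–3 | 3–5 | 5–7 |
| 0.25 | 3–4 | 5–7 | 7–9 |
| 0.10 | 4–6 | 8–10 | 11–14 |
| 0.05 | 6–9 | 11–14 | 16–19 |

For $n=m=3$, the statistic (2) is
$$F=1+3(X_1+X_2+X_3)+8(X_1X_2+X_1X_3+X_2X_3)+16X_1X_2X_3.$$
Its mean lies in $[0,1]$ on an item that does not favor the first group, and equals 13.5 on an item that favors it by 0.5. A class of 24, with three students in each of eight profiles, can thus be classified consistently when $\delta=0.5$ and $\rho=0.1$.

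For the lower bound, take $m=2$ and $\delta=0.25$. In Proposition 3, $\mu_0$ puts masses $9/25$ and $16/25$ at $1$ and $3/8$, while $\mu_1$ puts masses $4/5$ and $1/5$ at $3/4$ and $0$. Both have mean 0.6 and second moment 0.45. The tests of Proposition 4 then have about 12% good items for each attribute, yet the responses carry no information about which of two groups holds which skill.

## 4. Discussion

The consistency found by Wang and Douglas (2015) in a fixed sample can survive the loss of both the Q-matrix and the conjunctive model. The information they supplied comes instead from comparisons among subjects. For general monotone items under Conditions (a) and (b), Corollary 1 gives the number of subjects required per profile, and Theorem 2 gives the cost in test length. For the reduced models of Theorems 3 and 4, weaker items call for a longer test but no larger a sample. Errors in a proposed Q-matrix cannot affect these estimators, although outside knowledge is still needed to name the attributes.

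The results have limits. Condition (a) excludes rare profiles and prerequisite hierarchies. The threshold is exact only as $\delta$ and $\rho$ tend to zero, and its lower bound is a worst case that uses success probabilities of 0 and 1. The constants in Theorems 2 and 4 are large, and the estimator in Theorem 4 is an exhaustive search. We make no claim about accuracy on short tests.

The natural applications have few respondents and many items, as in a year of tutoring records or the diagnosis of language models on large benchmarks (Liu, Xu, & Gu, 2026). In the latter case, independent runs of one model supply subjects with the same profile. The exact threshold at fixed $\delta$, and a polynomial-time estimator under Condition (c), remain open.
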